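\documentclass{article}
\usepackage{fullpage}
\usepackage{amsmath,amssymb}

\newtheorem{theo}{Theorem}
\newtheorem{lemma}{Lemma}
\newenvironment{pf}{\noindent{\bf Proof.} }{\hfill$\Box$\medskip}
\newcommand{\Pass}{\textsc{Pass}}
\newcommand{\Sort}{\textsc{Sort}}

\title{Sorting Checkers with Linearly Many Slides\\ and the Diameter of the Numbered Puzzle}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In the game of shifting the checkers, $N\geq 2$ checkers slide and jump along a row of $N+1$ cells. We prove that any state can be turned into any other with exactly one jump per inversion and at most $3N-4$ slides, whether the checkers are colored or numbered. For numbered checkers we prove that the largest distance between two states is exactly $(N-1)(N+4)/2$. As an application, we show that the hardest solvable position of the $2\times k$ sliding puzzle needs $2k^2+\Theta(k)$ moves.
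\end{abstract}

\section{Introduction}

A puzzle usually comes with one starting position, but its rules define a whole graph of positions. When a simple count solves the standard position exactly, it is natural to ask how much that count says about all the others.

The game of shifting the checkers is played with $N$ checkers on a row of $N+1$ cells. A checker may slide into the vacant cell from a neighboring cell, or jump into it over one other checker. Both directions are allowed. Wang, Wang, Wu and Zhu \cite{wwwz} studied the exchange of $n$ black and $m$ white checkers that start on opposite sides of the vacancy. It takes $nm+n+m$ moves: one jump for each of the $nm$ inversion pairs, and $n+m$ slides. Bradley and Thomas \cite{bt} had earlier proved optimality for $n=m$. The last section of \cite{wwwz} raises the problem of reversing a row of numbered checkers. With the vacancy at one end this is a puzzle of Dudeney \cite{dud}, who solved it in $(N^2+N)/2$ moves for even $N$ and in $(N^2+3N)/2-4$ moves for odd $N\geq 3$.

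In each of these very regular positions, the number of moves is the number of inversions plus a linear term. We ask whether this holds for \emph{every} pair of states, and how far apart two states can be. We know of no earlier work on either question. The difficulty is that every move needs the single vacancy. If the checkers are carried to their places one at a time, about one slide is spent for each jump, which can be quadratically many in all.

Write $d(P,Q)$ for the least number of moves from $P$ to $Q$, and $I(P,Q)$ for the number of inversion pairs. We prove the following for all $N\geq 2$.
\begin{itemize}
\item For any two states with the same numbered or colored checkers, $I(P,Q)\leq d(P,Q)\leq I(P,Q)+3N-4$.
\item For numbered checkers, the maximum of $d(P,Q)$ is exactly $(N-1)(N+4)/2$.
\end{itemize}
The method also applies to the $2\times k$ version of the fifteen puzzle. Let $a(k)$ be the number of moves needed by its hardest solvable position. The best general bounds that we know of are $a(k)\geq 2k^2-k$ and $a(k)=2k^2+O(k\log k)$, recorded in \cite{oeis}. We improve both, to $2k^2+k-4\leq a(k)\leq 2k^2+O(k)$ for $k\geq 4$.

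Our algorithm runs many insertions at once, an idea familiar from the parallel insertion network \cite{knuth} and the up-down sorter \cite{mtw}. The new point is to schedule them with one vacancy that rarely slides. The lower bound starts from the parity classes of cells, a standard tool for jumping games \cite{bell}. Bereg, Holroyd, Nachmanson and Pupyrev \cite{bhnp} study a related cost, the number of corners in a drawing of a permutation in which no pair crosses twice. They obtain $O(N\log N)$ by divide and conquer. Their cost differs from ours, and we do not improve their bound.

Section 2 fixes the notation. The sorting algorithm is given in Section 3, and the diameter is determined in Section 4. Section 5 treats the sliding puzzle, and Section 6 lists what remains open.

\section{Inversions and Lanes}

Unless colors are mentioned, the checkers are numbered $1,\dots,N$, where $N\geq 2$. The cells are $0,\dots,N$. A state is a pair $(u,h)$, where $u=u_1\cdots u_N$ lists the checkers from left to right and $h$ is the vacant cell. We display it as $u_1\cdots u_h\,O\,u_{h+1}\cdots u_N$, and we say that $u_i$ is in \emph{place} $i$. The four moves are listed in Table 1. They are named by the direction in which the vacancy travels.

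\begin{table}[ht]
\caption{The four moves}
\begin{center}
\begin{tabular}{|c|c|c|c|}
\hline
\textit{Move} & \textit{Change} & \textit{Vacancy} & \textit{Order of the checkers}\\\hline
$S^+$ & $Ox\to xO$ & $+1$ & unchanged\\\hline
$S^-$ & $xO\to Ox$ & $-1$ & unchanged\\\hline
$J^+$ & $Oxy\to yxO$ & $+2$ & $x$ and $y$ exchanged\\\hline
$J^-$ & $xyO\to Oyx$ & $-2$ & $x$ and $y$ exchanged\\\hline
\end{tabular}
\end{center}
\end{table}

Two checkers \emph{cross} when a jump exchanges them. They form an \emph{inversion pair} of $P$ and $Q$ if they appear in opposite orders in the two states. On the way from $P$ to $Q$, an inversion pair crosses an odd number of times and any other pair an even number of times. A solution with $s$ slides therefore has length
\begin{equation}\label{eq:len}
I(P,Q)+s+2R
\end{equation}
for some integer $R\geq 0$. The solution is \emph{monotone} if $R=0$, that is, if no pair crosses twice. Running a solution backwards, reflecting the board and renaming the checkers all preserve $s$ and $R$.

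The \emph{lane} of a checker is the parity, $0$ or $1$, of its cell. Two facts will be used constantly. A checker changes lane exactly when it slides. Two checkers are in different lanes when they cross.

\begin{lemma}\label{le:wall}
Suppose that cell $0$ is occupied in both $P$ and $Q$, and that in a shortest solution the leftmost checker $x$ crosses its neighbor $y$. Then this jump is part of one of the following two patterns on the cells $0,1,2$:
$$xOy\to Oxy\to yxO,\qquad\qquad xyO\to Oyx\to yOx.$$
\end{lemma}
\begin{pf}
Cell $0$ is vacant just before or just after the jump. That state is neither $P$ nor $Q$, and it has only two neighboring states. A shortest solution does not undo its previous move, so it passes through both neighbors.
\end{pf}

\section{A Sorting Algorithm with Linearly Many Slides}

In this section we rename the checkers so that the goal has the order $1\,2\cdots N$. A solution is then monotone exactly when each of its jumps removes an inversion. The symbol $u_i$ always refers to the current state.

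\subsection{A special class of states}

A checker is a \emph{record} if it is larger than every checker to its left. It is convenient to add a fictitious record $u_0=0$, which will never move. A state $(u,e)$ with $e\geq 1$ is a \emph{comb} if $u_{e-1},u_{e-3},\dots$ are records. Every state with $e=1$ or $e=2$ is a comb.

\begin{lemma}\label{le:pass}
From a comb with vacancy $e$, one slide and some jumps that remove inversions lead to a state with vacancy $e-1$ in which $u_e$ and $u_{e-1},u_{e-3},\dots$ are records. The checkers in places greater than $e$ are not touched.
\end{lemma}
\begin{pf}
Write the checkers to the left of the vacancy, preceded by $u_0$ if $e$ is odd, as
$$a_1x_1\;a_2x_2\;\cdots\;a_rx_r.$$
Each $a_i$ is a record. Apply the following procedure.

\begin{center}
\fbox{\begin{tabular}{l}
\Pass\\
\quad $j\gets r$\\
\quad {\bf while} $j>1$ and $x_j<\max(a_{j-1},x_{j-1})$ {\bf do} $\{J^-;\ j\gets j-1\}$\\
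\quad {\bf if} $a_j<x_j$ {\bf then} $S^-$ {\bf else} $\{J^-;\ S^+\}$\\
\quad {\bf repeat} $r-j$ {\bf times} $J^+$
\end{tabular}}
\end{center}

Let $j$ have its final value. Put $\alpha=\min(a_j,x_j)$, $b_j=\max(a_j,x_j)$, and $b_i=a_i$ for $i>j$. The loop has stopped, so $\alpha$ exceeds every checker in the first $j-1$ pairs. For $i>j$ the loop condition gives $x_i<\max(a_{i-1},x_{i-1})<a_i$. Hence $b_i$ is the largest checker of the first $i$ pairs for every $i\geq j$, and
$$x_{i+1}<b_i<b_{i+1}\qquad (j\leq i<r).$$
In particular, the jumps of the loop remove inversions. The next line jumps only if $a_j>x_j$, so that jump also removes an inversion and does not involve $u_0$. At this point the pairs $j,\dots,r$ read
$$\alpha\;O\;b_jx_{j+1}\;b_{j+1}x_{j+2}\cdots b_{r-1}x_r\;b_r .$$
The last line removes $r-j$ more inversions and produces
$$\alpha\;x_{j+1}b_j\;x_{j+2}b_{j+1}\cdots x_rb_{r-1}\;O\;b_r .$$
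Here $\alpha,b_j,\dots,b_r$ are records. They occupy the places formerly held by $a_j,\dots,a_r,x_r$, and the first $j-1$ pairs are unchanged.
\end{pf}

We now let the comb grow to the right end of the board and then shrink back.

\begin{lemma}\label{le:sort}
From a comb with vacancy $e$, the state $1\,O\,2\cdots N$ can be reached by a monotone solution with at most $2N-1-e$ slides.
\end{lemma}
\begin{pf}
Apply the following procedure.

\begin{center}
\fbox{\begin{tabular}{ll}
\Sort &\\
\quad stage 1: & {\bf while} $e\leq N-2$ {\bf do}\\
& \qquad {\bf if} $u_{e+1}$ is a record {\bf then} $\{S^+;\ S^+\}$ {\bf else} $\{$\Pass$;\ J^+;\ S^+\}$\\
& \qquad $e\gets e+2$\\
\quad stage 2: & {\bf if} $e=N-1$ and $u_N\neq N$ {\bf then} $\{$\Pass$;\ J^+;\ S^-\}$\\
\quad stage 3: & {\bf while} $e\geq 3$ {\bf do} $\{$\Pass$;\ S^-;\ e\gets e-2\}$\\
& {\bf if} $e=2$ {\bf then} \Pass
\end{tabular}}
\end{center}

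Suppose that $u_{e+1}$ is not a record. After \Pass, the checker $u_e$ is the largest of the first $e$, so it exceeds $u_{e+1}$. The move $J^+$ then removes an inversion and puts a record in place $e+1$. Thus each round of stage 1 uses two slides and ends in a comb with vacancy $e+2$. For the same reason, after stage 2 we have a comb with vacancy $E\in\{N-1,N\}$ in which $u_i=i$ for all $i>E$.

Stage 3 maintains a comb with $u_i=i$ for all $i>e$. Indeed, \Pass\ puts records in the places $e$ and $e-1$, and these must be the checkers $e$ and $e-1$. The procedure therefore ends at $1\,O\,2\cdots N$.

In terms of the initial $e$, the three stages use at most $(E-e)+2(N-E)+(E-1)=2N-1-e$ slides.
\end{pf}

\subsection{The algorithm for arbitrary states}

\begin{lemma}\label{le:near}
If the vacancies of $P$ and $Q$ both lie in $\{0,1,2\}$, there is a monotone solution from $P$ to $Q$ with at most $2N-2$ slides.
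\end{lemma}
\begin{pf}
If both vacancies are $1$, use Lemma~\ref{le:sort}. Otherwise, by running the solution backwards if necessary, we may assume that $P=(u,h)$ with $h\in\{0,2\}$. It suffices to reach $1\,O\,2\cdots N$ with at most $2N-3$ slides, since at most one more slide then gives $Q$. For $h=2$ this is Lemma~\ref{le:sort} again.

Let $h=0$. If $u$ is increasing, one slide is enough. If not, let $c$ be the least index with $u_c>u_{c+1}$. Make $c-1$ moves $S^+$ and one move $J^+$. The vacancy is now $c+1$, and the places $1,\dots,c-1$ and $c+1$ hold records.

If $c+2\leq N$, a move $S^+$ gives a comb with vacancy $c+2$. The total number of slides is then at most $c+(2N-1-(c+2))=2N-3$. If $c+1=N$, a move $S^-$ gives a comb with vacancy $N-1$ and $u_N=N$. Only stage 3 remains, and the total is $(N-1)+(N-2)=2N-3$.
\end{pf}

Now let the vacancies $h$ and $h'$ of $P$ and $Q$ be arbitrary. After reflecting the board we may assume that $h+h'\leq N$. Sliding both vacancies into $\{0,1,2\}$ costs $\max(h-2,0)+\max(h'-2,0)\leq N-2$ slides, and then Lemma~\ref{le:near} applies. Every test in \Pass\ and \Sort\ takes constant time, because in a comb $u_{e+1}$ is a record exactly when it exceeds both $u_{e-1}$ and $u_e$.

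For colored checkers, match the $i$th checker of each color in $P$ with the $i$th checker of that color in $Q$, and define $I(P,Q)$ by this matching. The algorithm applies unchanged. One move changes $I$ by at most one, so $I$ is still a lower bound. We have proved the following.

\begin{theo}\label{th:sort}
Let $P$ and $Q$ be states with the same $N\geq 2$ numbered or colored checkers. There is a solution from $P$ to $Q$ with exactly $I(P,Q)$ jumps and at most $3N-4$ slides. In particular,
$$I(P,Q)\leq d(P,Q)\leq I(P,Q)+3N-4 .$$
The solution can be generated in constant time per move after $O(N)$ preprocessing.
\end{theo}

For monotone solutions the coefficient $3$ cannot be lowered. From $O\,2\,3\cdots N\,1$ to $1\,2\cdots N\,O$, the only jumps are the crossings of $1$ with $N,N-1,\dots,2$, in this order. At least $N-2$ slides precede the first jump, and at least $N-2$ follow the last. The vacancy must also change parity between any two consecutive jumps. So at least $3N-6$ slides are needed.

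\section{The Diameter of the Numbered Game}

We show that the largest distance is $\binom N2+2N-2=(N-1)(N+4)/2$.

\subsection{The upper bound}

To gain on Theorem~\ref{th:sort}, we charge the moves that bring the vacancies to the left end to pairs of checkers.

\begin{lemma}\label{le:upper}
For all states $P$ and $Q$, we have $d(P,Q)\leq\binom N2+2N-2$.
\end{lemma}
\begin{pf}
Let $P=(u,h)$ and $Q=(v,h')$, where we may assume that $h+h'\leq N$. Start from $P$. While the vacancy is at least $3$, look at the two checkers just to its left. Play $J^-$ if they are inverted with respect to $Q$, and $S^-$ otherwise. In both cases charge the move to this pair. Let $P'$ be the resulting state and $A$ the set of charged pairs. No pair is charged twice, and every pair of $A$ lies within $U=\{u_1,\dots,u_h\}$.

Do the same from $Q$, taking inversions with respect to $P'$. This gives a state $Q'$ and a set $B$ of pairs within $V=\{v_1,\dots,v_{h'}\}$. Let $C$ be the set of inversion pairs of $P'$ and $Q'$.

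A pair of $B$ has the same order in $P'$ and $Q'$. A pair of $A$ has the same order in $P'$ and $Q$, so it does not cross on the way from $Q$ to $Q'$. Hence $C$ is disjoint from $A\cup B$. By Lemma~\ref{le:near},
$$d(P,Q)\leq |A|+|B|+|C|+2N-2=|A\cup B\cup C|+|A\cap B|+2N-2 .$$

Let $X=U\cap V$, and let $Y$ be the set of checkers outside $U\cup V$. Then $|Y|=N-h-h'+|X|\geq|X|$. The pairs of $A\cap B$ lie within $X$, so $|A\cap B|\leq|X||Y|$. On the other hand, a pair $\{x,y\}$ with $x\in X$ and $y\in Y$ is not in $A\cup B$, and $x$ precedes $y$ in both $P$ and $Q$. So it is not in $C$ either. Thus $|A\cup B\cup C|\leq\binom N2-|X||Y|$, and the bound follows.
\end{pf}

\subsection{The extremal states}

Call $(P,Q)$ a \emph{hard pair} if
\begin{itemize}
\item $P$ has the order $1\cdots N$ and $Q$ has the order $N\cdots 1$;
\item the cells $0$ and $N$ are occupied in both states;
\item each of the checkers $2,\dots,N-1$ has the same lane in both states.
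\end{itemize}
The checkers $1$ and $N$ then keep their lanes if $N$ is even and change them if $N$ is odd. An example is
\begin{equation}\label{eq:hard}
P=1\,O\,2\cdots N,\qquad
Q=\begin{cases} N\cdots 2\,O\,1 & N\text{ even},\\ N\,O\,(N-1)\cdots 1 & N\text{ odd}.\end{cases}
\end{equation}
Two operations turn a shortest solution of a hard pair into a shortest solution of a hard pair. The operation $T$ runs it backwards, and the operation $M$ reflects the board. Each is followed by the renaming $c\mapsto N+1-c$. Both preserve lanes, except that $M$ interchanges the two lanes when $N$ is odd.

For the rest of this section, fix a shortest solution of a hard pair, and assume for a contradiction that it has fewer than $\binom N2+2N-2$ moves. Call a checker \emph{rigid} if it never slides, and let $\rho$ be the number of rigid checkers. Any two checkers must cross, so each lane has at most one rigid checker. Let $s_c$ be the number of slides of the checker $c$, and put
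$$W=\sum_{c\,:\,s_c\geq 3}\lfloor (s_c-1)/2\rfloor .$$
The parity of each $s_c$ is prescribed by the lanes. Hence the total number of slides is $2N-2\rho+2W$ for even $N$, and $2N-2-2\rho+2W$ for odd $N$. By (\ref{eq:len}), our assumption says that
\begin{equation}\label{eq:budget}
2\geq\rho>W+R+1\quad (N\text{ even}),\qquad\qquad 2\geq\rho>W+R\quad (N\text{ odd}).
\end{equation}

Suppose that $b$ is a rigid checker in lane $1$. It never stands on cell $0$. So $1<b<N$, and by Lemma~\ref{le:wall} it is never the leftmost checker. The leftmost checker is $1$ at the start and $N$ at the end. Therefore one of the patterns of Lemma~\ref{le:wall} occurs with $x<b<y$. We call such an occurrence a \emph{handover}. At its start $x$ is on cell $0$, and at its end $y$ is on cell $0$.

\begin{lemma}\label{le:dich}
Suppose that the solution is monotone and that $a<b$ are rigid checkers in the lanes $0$ and $1$ respectively. Then every handover satisfies one of the following.
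\begin{enumerate}
\item[(i)] The checker $y$ passes through the lanes $0,1,0$ from its crossing with $b$ to the end of the handover.
\item[(ii)] The checker $x$ slides at least three times. It passes through the lanes $0,1,0$ from the start of the handover to its crossing with $b$, and $a$ is to the right of $b$ throughout this period.
\end{enumerate}
\end{lemma}
\begin{pf}
A checker is in lane $0$ when it crosses $b$, and in lane $1$ when it crosses $a$. Suppose that (i) fails, so that $y$ stays in lane $0$ from its crossing with $b$ to the end of the handover. By then $y$ has crossed $a$. It must have done so before crossing $b$, while it was still to the right of $b$. So $a$ was to the right of $b$ at that time, and by monotonicity it stays there.

Since $y$ is in lane $0$ when it crosses $x$, the checker $x$ goes from cell $0$ to lane $1$. Later it crosses $b$ in lane $0$. During this period $b$ separates $x$ from $a$. So $x$ crosses $a$ outside this period, in lane $1$, and this requires a third slide.
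\end{pf}

\subsection{The case of even $N$}

\begin{lemma}\label{le:even}
For even $N$, the inequalities {\rm(\ref{eq:budget})} cannot hold.
\end{lemma}
\begin{pf}
They force $\rho=2$ and $W=R=0$. So the solution is monotone and no checker slides more than twice. Let $a$ and $b$ be the rigid checkers of the lanes $0$ and $1$. By applying $T$ we may assume that $a<b$.

Case (ii) of Lemma~\ref{le:dich} is excluded, so (i) holds. It accounts for both slides of $y$, so $y$ crosses $a$ during the period described there. Thus some $y>b$ does the following, in this order:
$$\text{crosses }b\ (\text{lane }0),\qquad \text{crosses }a\ (\text{lane }1),\qquad \text{visits cell }0\ (\text{lane }0).$$
Now apply the same argument to the solution transformed by both $T$ and $M$, where the two renamings cancel. In the original solution it gives some $z>b$ that does the following, in this order:
$$\text{visits cell }N\ (\text{lane }0),\qquad \text{crosses }a\ (\text{lane }1),\qquad \text{crosses }b\ (\text{lane }0).$$
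Each of $y$ and $z$ is in lane $0$ before the first of its three events and after the last. They cross $a$ and $b$ in opposite orders, so $y\neq z$. We show that they cannot cross each other.

If $z>y$, they cross after the visit of $y$ to cell $0$. At that time $y$ is in lane $0$ and to the left of $b$. Then $z$ is also to the left of $b$, so it has already crossed $b$ and is in lane $0$ as well.

If $z<y$, they cross before the visit of $z$ to cell $N$. At that time $z$ is in lane $0$ and to the right of $b$. Then $y$ is also to the right of $b$, so it has not yet crossed $b$ and is in lane $0$ as well.

In both cases two checkers cross in the same lane, which is impossible.
\end{pf}

\subsection{The case of odd $N$}

Here the checker $1$ starts in lane $0$ and ends in lane $1$, and the checker $N$ does the opposite.

\begin{lemma}\label{le:odd}
For odd $N$, the inequalities {\rm(\ref{eq:budget})} cannot hold.
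\end{lemma}
\begin{pf}
\emph{Case 1: $W=0$.} The checkers $1$ and $N$ slide once, and the others at most twice. We claim that each rigid checker $b$ crosses some non-rigid checker at least three times. This gives $R\geq\rho$, contrary to (\ref{eq:budget}).

By applying $M$ we may assume that $b$ is in lane $1$. Take a handover. The operation $T$ interchanges the two patterns of Lemma~\ref{le:wall}, so we may assume that $x$ slides from cell $0$ to lane $1$. Later $x$ returns to lane $0$ to cross $b$. These are its only slides. Hence $x\neq 1$, and $x$ is in lane $0$ at all times before the handover.

To become leftmost, $x$ must have crossed $1$. At that moment $1$ was in lane $1$, so it had made its only slide and could never cross $b$ afterwards. Since $1$ ends to the right of $b$, it was already to the right of $b$, and so was $x$. Thus $x$ is successively to the left of $b$ (at the start), to the right, to the left (at the handover), and to the right (at the end). This proves the claim.

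\emph{Case 2: $W\geq 1$.} Now $\rho=2$, $W=1$ and $R=0$. The solution is monotone. Exactly one checker $c$ slides more than twice, and $s_c\leq 4$. Let $a$ and $b$ be the rigid checkers of the lanes $0$ and $1$. By applying $T$ we may assume that $a<b$. We claim that one of the following holds.
\begin{enumerate}
\item[(L1)] $c>b$, and $c$ passes through the lanes $0,1,0$ starting from its crossing with $b$.
\item[(L2)] $c<b$, and $c$ passes through the lanes $0,1,0$ in a period that starts on cell $0$ and ends at its crossing with $b$. Throughout this period $a$ is to the right of $b$.
\end{enumerate}
Case (ii) of Lemma~\ref{le:dich} gives (L2) with $c=x$. Case (i) gives (L1) if $y=c$. Suppose that (i) holds with $y\neq c$. Then $y$ has no further slides, so $y\neq N$ and $y$ stays in lane $0$ after the handover. It has still to cross $N$, and this happens to the left of $b$. So $N$ is in lane $1$ at the start, in lane $0$ when it crosses $b$, in lane $1$ when it crosses $y$, and in lane $0$ at the end. Hence $c=N$, and (L1) holds.

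The operation $M$ interchanges the lanes and the roles of $a$ and $b$, and it preserves the hypothesis $a<b$. So one of the following holds as well.
\begin{enumerate}
\item[(R1)] $c<a$, and $c$ passes through the lanes $1,0,1$ starting from its crossing with $a$.
\item[(R2)] $c>a$, and $c$ passes through the lanes $1,0,1$ in a period that starts on cell $N$ and ends at its crossing with $a$. Throughout this period $a$ is to the right of $b$.
\end{enumerate}

(L1) and (R1) together contradict $a<b$.

Suppose that (L2) and (R1) hold. During the period of (L2), the checker $c$ is to the left of $a$. Since $c<a$, it has not yet crossed $a$. So it passes through the lanes $0,1,0,1,0,1$, contrary to $s_c\leq 4$. The combination of (L1) and (R2) is the image of this one under $M$.

Finally, suppose that (L2) and (R2) hold. Then $a<c<b$, so $c\neq 1,N$, and $c$ visits both end cells. On cell $0$ it has crossed $1$ but not $N$. On cell $N$ it has crossed $N$ but not $1$. These cannot both occur in a monotone solution.
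\end{pf}

Lemmas~\ref{le:upper}, \ref{le:even} and \ref{le:odd} together give the main result.

\begin{theo}\label{th:diam}
For $N\geq 2$ numbered checkers on $N+1$ cells,
$$\max_{P,Q}d(P,Q)=\frac{(N-1)(N+4)}{2}.$$
The maximum is attained by every hard pair, and in particular by the states {\rm(\ref{eq:hard})}.
\end{theo}

\section{The Sliding Puzzle with Two Rows}

Consider the $2\times k$ sliding puzzle with $k\geq 4$ and $N=2k-1$ numbered tiles. Give the number $2i+\ell$ to the cell in column $i\in\{0,\dots,k-1\}$ and row $\ell\in\{0,1\}$. A horizontal move is then a jump, and a vertical move is a slide between the cells $2i$ and $2i+1$. So this puzzle is the numbered game in which the slides between $2i-1$ and $2i$ are forbidden. Inversions are counted as before, reading the tiles column by column.

We use the classical solvability criterion \cite{js,wilson}. On a $2\times k$ board with $k\geq 3$, two states are connected if and only if the permutation relating them, with the vacancy counted as a tile, has the same parity as the grid distance between their vacancies.

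By this criterion, no sequence of legal moves can imitate a forbidden slide exactly. It can be imitated up to an exchange of two tiles, and a comb always has room for such an exchange.

\begin{lemma}\label{le:local}
There is an absolute constant $K$ with the following property. Suppose that the states $P,P',P''$ agree outside seven consecutive cells that contain their vacancies, and that $P''$ arises from $P'$ by exchanging two tiles. Then one of $P'$ and $P''$ can be reached from $P$ in at most $K$ legal moves.
\end{lemma}
\begin{pf}
The seven cells lie in four consecutive columns. Apply the criterion to this $2\times 4$ board, and take $K=8!$.
\end{pf}

\begin{lemma}\label{le:swap}
Let $2\leq t\leq N/2$, and suppose that $u_{2t-1}$ is a record. Two of the tiles $u_{2t-2},u_{2t-1},u_{2t}$ can be exchanged so that place $2t-1$ still holds a record. All records outside these three places remain records.
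\end{lemma}
\begin{pf}
If $u_{2t}<u_{2t-1}$, exchange $u_{2t}$ with $u_{2t-2}$. Otherwise exchange it with $u_{2t-1}$. A tile outside the three places keeps the same set of tiles to its left.
\end{pf}

A \emph{repair at $t$} towards a state $P'$ is an application of Lemma~\ref{le:local} in which $P''$ is obtained from $P'$ by Lemma~\ref{le:swap}.

\begin{lemma}\label{le:tworow}
If $P$ and $Q$ are connected in the $2\times k$ puzzle, they are connected by $I(P,Q)+O(k)$ legal moves.
\end{lemma}
\begin{pf}
With at most $k$ moves, bring the vacancy of $Q$ to cell $4$. Call the result $Q_0$, and rename the tiles so that $Q_0=(1\cdots N,4)$. With at most $k$ moves, bring the vacancy of $P$ to cell $6$. Then make a repair at $3$ towards the state in which the first six tiles are in increasing order. The result is a comb with $e=6$.

Run \Sort\ from this comb, and stop stage 3 when $e=4$. Every call of \Pass\ then has an even $e\geq 6$. We replace the slides as follows.

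In a call of \Pass, let $j$ be the index at which the first loop stops, and put $g=\max(j,3)$. Consider the moves from the time when the vacancy is on cell $2g$ until it is on cell $2g-1$. They include the slide, and they stay within the cells $2g-6,\dots,2g$. They lead to a state with records in the places $1,3,\dots,2g-1$. Replace them by a repair at $g-1$ towards that state. This can alter only the order of the first $2g-2$ tiles, which the rest of \Pass\ does not touch, and it keeps records in the odd places. So the remaining jumps still remove inversions, and the final state has the properties listed in Lemma~\ref{le:pass}.

The slides outside \Pass\ come one or two at a time, and they lead to a comb with some even vacancy $e'\geq 4$. Replace them by a repair at $e'/2$ towards that comb. The result is again a comb with vacancy $e'$, and the tiles to the right of the vacancy are as intended. The proof of Lemma~\ref{le:sort} needs nothing more.

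When we stop, the vacancy is $4$ and $u_i=i$ for all $i>4$. Make a repair at $2$ towards $Q_0$. Since $P$ is connected to $Q_0$, the criterion shows that this repair ends at $Q_0$ itself. Finally go back from $Q_0$ to $Q$.

There are $O(k)$ repairs. So the repairs and the moves that position the two vacancies amount to $L=O(k)$ moves, each of which changes the number of inversions by at most one. Every other move removes an inversion with respect to $Q_0$. The total is therefore at most $I(P,Q)+2L$.
\end{pf}

Since $I(P,Q)\leq\binom{2k-1}{2}<2k^2$, Lemma~\ref{le:tworow} bounds every distance by $2k^2+O(k)$.

For a lower bound, take $P$ and $Q$ from (\ref{eq:hard}) with $N=2k-1$. The vacancy of $P$ is in a corner. Let $Q^+$ arise from $Q$ by the forbidden slide that takes the vacancy from cell $1$ to cell $2$. The states $Q$ and $Q^+$ differ by a transposition, and their vacancies are at grid distance $2$. By the criterion, exactly one of them is connected to $P$. Even with all slides allowed, Theorem~\ref{th:diam} shows that its distance from $P$ is at least
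$$\frac{(N-1)(N+4)}{2}-1=2k^2+k-4 .$$
We have proved the following.

\begin{theo}\label{th:tworow}
There is an absolute constant $C$ such that, for all $k\geq 4$, the distance between any two connected states $P,Q$ of the $2\times k$ sliding puzzle lies between $I(P,Q)$ and $I(P,Q)+Ck$. The largest such distance satisfies
$$2k^2+k-4\leq a(k)\leq 2k^2+Ck .$$
These bounds also hold if the goal is required to have its vacancy in a corner.
\end{theo}

\section{Concluding Remarks}

The inversion count used in \cite{wwwz} for one pair of states gives the distance between every pair of states up to a linear term. For numbered checkers, the algorithm of Section 3 and the lane argument of Section 4 meet exactly at the diameter $(N-1)(N+4)/2$. For the sliding puzzle with two rows, they show that the second term of the diameter is of linear order.

Three questions remain open. First, for numbered checkers the maximum of $d(P,Q)-I(P,Q)$ lies between $2N-2$ and $3N-4$, and we have shown that the coefficient $3$ is necessary only for monotone solutions. Second, for $n$ black and $m$ white checkers, Theorem~\ref{th:sort} gives a diameter of $nm+O(n+m)$, but we have not determined it exactly. Third, we have not found the linear coefficient of $a(k)$. The computed values $80$, $108$ and $140$ for $k=6,7,8$ \cite{oeis} all equal $2k^2+2k-4$, but we have no proof that this pattern continues.

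\end{document}
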